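# Linearly Solvable Markov Decision Processes in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed to plan in linearly solvable Markov Decision Processes (MDPs) or, equivalently, in entropy-regularized MDPs with deterministic transitions. Despite their name, these problems have not been known to be as cheap as sparse linear systems. Discounting makes their Bellman equation nonlinear, and without discounting its solution has exponentially small entries that fast linear solvers cannot resolve. We first show that the logarithms of all hitting probabilities of a Markov chain are captured, up to polylogarithmic distortion, by distances in a graph that can be built in nearly linear time. We then propose EmuPlan, which plans on such graphs and converts the result into a certified improvement of the value function. With $m$ transitions, EmuPlan finds an $\varepsilon$-optimal policy in time $m$ times a polylogarithm of the size, the effective horizon, the cost-to-temperature ratio and $1/\varepsilon$. Nearly linear time follows for the first-exit and average-cost criteria as well.

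## 1 Introduction

Entropy regularization is a standard part of reinforcement learning. In many of its applications the environment is a large sparse graph and all randomness comes from the policy. Examples include route modelling by inverse reinforcement learning [24] and generative flow networks [21]. The same equations describe the linearly solvable MDPs of Todorov [22, 23], in which a controller reshapes a passive Markov chain and pays the KL divergence. We refer to both as *soft control*. Such problems have long horizons and are often solved repeatedly inside a learning loop. It is therefore natural to ask whether they can be solved in time nearly linear in their size, for every horizon and temperature.

Consider $n$ states, $m$ transitions and a discount factor $\gamma$. The guarantees for soft value iteration, regularized policy iteration [10] and natural policy gradient [6] require $\tilde O(1/(1-\gamma))$ passes over the model. Fast algorithms for unregularized MDPs do not apply directly. These include variance-reduced value iteration [15], whose cost is polynomial in the horizon, the $O(mn)$ algorithm for deterministic MDPs [18] (see also [16]), and the $\tilde O(m+n^{1.5})$ algorithm for two-sparse linear programs [13].

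Without discounting, the exponentiated value $z=e^{-V}$ solves a linear system or an eigenvector problem, and nearly linear time solvers exist for both [1, 7]. However, their cost is polynomial in the logarithm of the accuracy or of the range of $z$. A corridor of $n$ states with unit costs already has entries of size $e^{-n}$, so this logarithm is polynomially large. Ghadiri, Nguyen and Yang [11] studied such entrywise solutions and obtained $mn^{1+o(1)}$ bit operations for directed diagonally dominant systems. Farfan, Ghadiri and Yang [9] reached $mn^{o(1)}$ for symmetric systems, using low-diameter covers in a distance defined by random walks. To our knowledge, no nearly linear bound was known for general soft control under any of the three criteria.

Linear solvers handle events of moderate probability, while shortest paths handle long sequences of rare events. A soft control problem contains both. We combine the two tools through an *emulator*, a sparse graph whose distances approximate negative log hitting probabilities. To build it, we recursively divide the state space into two overlapping regions that a random walk almost always traverses in order. We then sample the state at which the walk passes from the first region to the second.

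Our contributions are as follows.

- We prove that every killed Markov chain has an emulator of nearly linear size and polylogarithmic distortion, and we construct one in nearly linear time. Reversibility is not needed.
- We propose EmuPlan, which solves discounted soft control in nearly linear time, with polylogarithmic dependence on the horizon, the temperature and the accuracy.
- We deduce nearly linear time for the undiscounted criteria. This gives entrywise solutions of well-conditioned directed systems, and Perron values with no dependence on the condition number of the eigenvector.

## 2 Preliminaries

This section defines soft control, reviews its Bellman operator, and states the two published algorithms that we use.

### 2.1 Soft control in Markov Decision Processes

Let $\mathcal S$ be a set of $n$ states. There are $m$ actions in total, with at least one at each state. An action $e=(u,v)$ leads from $u$ to $v$ at cost $c_e\in[-C,C]$, where $C\ge1$. For $\gamma\in(0,1)$, a randomized policy $\pi$ has value
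$$V^\pi(u)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\big(c_{e_t}+\log\pi(e_t|s_t)\big)\,\Big|\,s_0=u\Big],$$
and $V^\star=\min_\pi V^\pi$. A temperature $\tau\neq1$ is handled by dividing the costs and the accuracy by $\tau$. A linearly solvable MDP with passive dynamics $p$ and state costs $q$ is the case $c_{(u,v)}=q(u)-\log p(v|u)$.

### 2.2 Basics of the soft Bellman operator

The optimal value $V^\star$ is the fixed point of
$$\mathcal T(x)(u)=-\log\sum_{e=(u,v)}\exp\big(-c_e-\gamma x(v)\big).$$
This operator is monotone and satisfies $\mathcal T(x+a)=\mathcal T(x)+\gamma a$ for constants $a$. Iterating it gives the comparison principle
$$x\le\mathcal T(x)+a\ \Rightarrow\ x\le V^\star+\tfrac a{1-\gamma},\qquad \mathcal T(x)\le x+a\ \Rightarrow\ V^\star\le x+\tfrac a{1-\gamma}.\tag{1}$$
We call $\phi$ a *subsolution* if $\phi\le\mathcal T(\phi)$. Inequalities and functions of vectors are always taken entrywise.

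### 2.3 Linear solvers and shortest paths

Time is measured in operations on real numbers, including $\exp$, $\log$, rounding and uniform sampling.

**Fact 2.1** (M-matrix solver [1], using [7]). *Let $W\ge0$ be a matrix with at most $m$ rows, at most $m$ nonzero entries and spectral radius below 1. Let $K\ge2$ be a given bound on the entries of $(I-W)^{-1}$. For any vector $b$, one can compute $(I-W)^{-1}b$ to $\ell_\infty$ error $\xi\|b\|_\infty$, with probability $1-\delta$, in time $m\,\mathrm{polylog}(mK/(\xi\delta))$.*

**Fact 2.2** (Negative-weight shortest paths [4], [12, Theorem 1.1]). *Consider a digraph of size $m$ with integer weights of magnitude at most $w_{\max}$. One can find either a negative cycle or the distances from a source in deterministic time $m\,\mathrm{polylog}(mw_{\max})$.*

If there is no negative cycle, Fact 2.2 with an artificial source gives a reweighting to nonnegative lengths. Dijkstra's algorithm then computes $\min_v[\mathrm{dist}(u,v)+U(v)]$ for all $u$, for any real vector $U$.

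## 3 Hitting Distances in Soft Control

We first express the error of a subsolution through a killed Markov chain. We then introduce the distances and regions used to describe that chain.

### 3.1 Shaped Problem Formulation

Given a subsolution $\phi$, we apply potential shaping [20] and define
$$P(u,v)=\sum_{e=(u,v)}\exp\big(\phi(u)-c_e-\gamma\phi(v)\big),\qquad \mathcal T_P(x)=-\log\big(Pe^{-\gamma x}\big).\tag{2}$$
The rows of $P$ sum to at most one, and $\mathcal T(\phi+x)=\phi+\mathcal T_P(x)$. Hence the *gap* $V=V^\star-\phi\ge0$ is the fixed point of $\mathcal T_P$.

Suppose that $V\le B$. We call $x$ an *$\alpha$-improvement* if
$$x\le\mathcal T_P(x)\qquad\text{and}\qquad V-x\le(1-\alpha)B.$$
In that case $\phi+x$ is a subsolution with a smaller bound on its gap.

### 3.2 Hitting Distances and Region Trees

Let $Q$ be a substochastic matrix on a set $\mathcal X$, viewed as a walk that is killed with the missing probability. We say that it has *lifetime* at most $T$ if $\sum_{t\ge0}Q^t\mathbf 1\le T$. For $A\subseteq\mathcal X$ and $u,v\in A$, the *hitting distance* is
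$$d_A(u,v)=-\log\Pr\nolimits_u[\text{the walk visits }v\text{ before leaving }A].$$
We write $d=d_{\mathcal X}$. For walks on groups, this is known as the Green metric [5].

These functions are nonnegative, vanish on the diagonal and obey the triangle inequality. They also satisfy $d_{A'}\ge d_A$ for $A'\subseteq A$. We call any collection with these four properties a *distance family*. Shortest-path distances in the induced subgraphs of a digraph with nonnegative lengths form a second example.

In both examples, let $\mathrm{vol}(A)=\sum_{u\in A}(1+\deg u)$, where the degree counts incoming and outgoing edges. Let $M=\mathrm{vol}(\mathcal X)$.

An ordered pair $(A_1,A_2)$ is a *$\Delta$-split* of $A$ if $A_1\cup A_2=A$ and
$$d_A(u,v)>\Delta\qquad\text{for all }u\in A\setminus A_1,\ v\in A\setminus A_2.$$
Thus a walk that has left $A_1$ is unlikely to leak back out of $A_2$ while it remains in $A$.

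A *$(\Delta,D)$-region tree* is an ordered binary tree of sets with root $\mathcal X$ and two properties. The children of each internal node form a $\Delta$-split of it. Each nonempty leaf has a center $s$ such that $d(u,s)\le D$ and $d(s,u)\le D$ for all $u$ in the leaf.

## 4 EmuPlan: Planning with Emulators

We describe the two objects computed by EmuPlan and then give the full algorithm.

### 4.1 Emulators and Discounted Potentials

An *$L$-emulator* of $Q$ is a digraph on $\mathcal X$ with positive integer lengths whose shortest-path distance $\hat d$ satisfies
$$d\le\hat d\qquad\text{and}\qquad\hat d+1\le L(d+1).$$

Next, consider a digraph with positive integer lengths $\ell_e$ in which some edges are *marked*, and let $0<g\le B$. Put $\Gamma_e=1-g/B$ on marked edges and $\Gamma_e=1$ on the others. A function $Y$ with values in $[0,B]$ is *feasible* if $Y(u)\le\ell_e+\Gamma_eY(v)$ for every edge $e=(u,v)$.

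A *$(B,g)$-potential* is a function $y$ with values in $[0,B]$ that dominates every feasible function and satisfies
$$y(u)\le\ell_e+y(v)-\frac g8\,\mathbb 1\{e\text{ is marked and }y(v)\ge B/4\}\qquad\text{for all }e=(u,v).\tag{3}$$

### 4.2 The EmuPlan Algorithm

Fix $\varepsilon,\delta\in(0,1)$. For a sufficiently large absolute constant $c_0$, set
$$\Lambda=\Big\lceil c_0\log\frac{2mC}{(1-\gamma)\varepsilon\delta}\Big\rceil,\qquad L=\Lambda^4,\qquad g=32\Lambda^5,\qquad k=64g,$$
$$J=(k+1)\Lambda,\qquad B_\star=8kJ,\qquad\alpha=\frac1{4B_\star+16},\qquad\xi=\frac{\alpha(1-\gamma)\varepsilon}6.$$
EmuPlan takes one of two steps, depending on the current bound $B$.

**Short step** ($B<B_\star$). Let $w=(1-\gamma)(I-\gamma P)^{-1}P\mathbf 1$ and $x=-\log\frac{1+w}2$.

**Long step** ($B_\star\le B\le\Lambda/(1-\gamma)$). Let $\rho=(1-\gamma)B/(2\Lambda)\le\frac12$ and $R=\rho(I-(1-\rho)P)^{-1}$.

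1. Form a layered chain on $\mathcal S\times\{0,\dots,k\}$. From $(u,j)$ with $j<k$, it moves to $(u,j+1)$ with probability $\rho$ and to $(v,j)$ with probability $(1-\rho)P(u,v)$. States in layer $k$ have no transitions.
2. Build an $L$-emulator of this chain. For each $v$, add a marked edge of length 1 from $(v,k)$ to $(v,0)$.
3. Compute a $(B,g)$-potential of this graph, and let $y(u)$ be its value at $(u,0)$.
4. Put $x_0=y/(2L)$ and $x_j=-\log(R^je^{-x_0})$, and let
$$\bar x=\frac1k\sum_{j=1}^kx_j,\qquad x=\Big(\bar x-\frac B{2L}+\frac B{2k}-J\Big)_+.\tag{4}$$

An outer loop lowers the temperature gradually, which keeps $B\le\Lambda/(1-\gamma)$.

> **Algorithm 1: EmuPlan**
>
> **Initialization:** $\phi\equiv-(1+\log m)/(1-\gamma)$.
>
> **For** $i=\lceil\log_2C\rceil$ down to $0$:
> 1. Set $B\leftarrow\Lambda/(1-\gamma)$.
> 2. **While** $B>\varepsilon$:
>    - Form $P$ by (2), using the costs $2^{-i}c$.
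>    - Compute $\tilde x$ with $\|\tilde x-x\|_\infty\le\xi$, where $x$ is the short or the long step.
>    - Set $\phi\leftarrow\phi+\tilde x-2\xi/(1-\gamma)$ and $B\leftarrow(1-\alpha/2)B$.
> 3. If $i>0$, set $\phi\leftarrow2\phi$.
>
> **Return** $\phi$.

## 5 Analysis of EmuPlan

We first show that both steps make progress and then bound their cost. The proofs are in Appendices A–D.

### 5.1 Convergence of EmuPlan

**Lemma 5.1** (Progress of the short step). *If $V\le B$, the short step is a $\frac1{4B+16}$-improvement.*

*Remark* 1: For large $B$, this lemma only lowers the bound by a constant. Since $B$ starts at the order of the horizon, short steps alone do not give a horizon-free guarantee.

**Lemma 5.2** (Progress of the long step). *If $V\le B$ and $B_\star\le B\le\Lambda/(1-\gamma)$, the long step is a $\frac1{4k}$-improvement. Moreover, $\|x_j-x_0\|_\infty\le J$ for all $j\le k$.*

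*Remark* 2: The entries of $R^je^{-x_0}$ may be exponentially small. The second statement says that their magnitudes are known in advance, so Fact 2.1 applies after rescaling.

### 5.2 Time Complexity of EmuPlan

In the next two results, $\lambda$ is an integer larger than a suitable absolute constant.

**Theorem 5.1** (Construction of emulators). *Let $Q$ have volume $M$ and lifetime at most $T$, and let $\lambda\ge\log(10MT)$. With probability $1-O(e^{-\lambda})$, one can build an $O(\lambda^3)$-emulator of $Q$ with $M\,\mathrm{poly}(\lambda)$ edges in time $M\,\mathrm{poly}(\lambda)$.*

**Lemma 5.3** (Construction of potentials). *Let a digraph with marked edges have volume $M$ and positive integer lengths at most $e^{O(\lambda)}$, where $\lambda\ge\log(10M)$. Let $g\le B$ be a positive multiple of 32. With probability $1-e^{-\lambda}$, one can compute a $(B,g)$-potential in time $M\,\mathrm{poly}(\lambda)$.*

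Together with Section 5.1, these give our main result.

**Theorem 5.2** (Time complexity of EmuPlan). *For every discounted soft control problem, EmuPlan runs in time*
$$m\cdot\mathrm{polylog}\Big(\frac{2mC}{(1-\gamma)\varepsilon\delta}\Big).$$
*With probability at least $1-\delta$, it returns $\phi$ with $V^\star-\varepsilon\le\phi\le V^\star$. A policy with $V^\pi\le V^\star+\varepsilon$ can be found within the same bound.*

Since the horizon enters only through its logarithm, we can also reach the undiscounted criteria. Let $W(u,v)=\sum_{e=(u,v)}e^{-c_e}$. The first-exit value is $-\log z$, where $z=Wz+b$ and $b$ collects the weights of the terminating actions. The optimal average cost is $-\log\varrho$, where $\varrho$ is the spectral radius of $W$ [22, 23].

**Theorem 5.3** (First-exit and average-cost criteria). *Let $W\ge0$ and $b\ge0$ have $m$ nonzero entries in total, all in $[e^{-C},e^C]$. Each of the following holds with probability at least $1-\delta$.*

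1. *Suppose that $\varrho<1$, that $\|(I-W)^{-1}\|_\infty\le K$ for a given $K$, and that $z=(I-W)^{-1}b>0$. Then $\log z$ can be computed to $\ell_\infty$ error $\varepsilon$ in time $m\,\mathrm{polylog}(2mCK/(\varepsilon\delta))$.*
2. *Suppose that $W$ is irreducible. Then a vector $z>0$ with $e^{-\varepsilon}\varrho z\le Wz\le e^{\varepsilon}\varrho z$ can be computed in time $m\,\mathrm{polylog}(2mC/(\varepsilon\delta))$.*

*Remark* 3: Neither bound depends on the range of $z$. For nonnegative state costs, the largest expected exit time of the passive chain is a valid choice of $K$. Part 1 is not nearly linear when $K$ is exponentially large, a case that [11] allows.

*Remark* 4: The polylogarithmic factors have large degree, and we have not optimized them. Our bounds count real operations, whereas those of [9, 11] count bit operations.

## 6 Conclusion

We have shown that linearly solvable MDPs and entropy-regularized deterministic MDPs can be solved in nearly linear time at every discount and temperature. The main tool is a sparse emulator for hitting distances, which lets shortest-path algorithms handle the rare events that linear solvers miss. The result extends to the first-exit and average-cost criteria. Our argument relies on the controller choosing the whole next-state distribution, so it does not cover MDPs with uncontrolled transition noise.

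## References

[1] A. Ahmadinejad, A. Jambulapati, A. Saberi, A. Sidford. Perron–Frobenius theory in nearly linear time. SODA, 2019.

[2] A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS, 2011.

[3] V. Ashvinkumar et al. Parallel, distributed, and quantum exact single-source shortest paths with negative edge weights. ESA, 2024.

[4] A. Bernstein, D. Nanongkai, C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. FOCS, 2022.

[5] S. Blachère, S. Brofferio. Internal diffusion limited aggregation on discrete groups having exponential growth. Probab. Theory Relat. Fields, 2007.

[6] S. Cen, C. Cheng, Y. Chen, Y. Wei, Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. Operations Research, 2022.

[7] M. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. Rao, A. Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. FOCS, 2018.

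[8] T. Dean, S.-H. Lin. Decomposition techniques for planning in stochastic domains. IJCAI, 1995.

[9] A. Farfan, M. Ghadiri, J. Yang. Entrywise approximate solutions for SDDM systems in almost-linear time. Preprint, 2025.

[10] M. Geist, B. Scherrer, O. Pietquin. A theory of regularized Markov decision processes. ICML, 2019.

[11] M. Ghadiri, H.-A. Nguyen, J. Yang. Entrywise approximation for matrix inversion and linear systems. Preprint, 2025.

[12] B. Haeupler, Y. Jiang, T. Saranurak. Deterministic negative-weight shortest paths in nearly linear time via path covers. arXiv:2511.08551.

[13] S. Jiang, M. Kapralov, L. Li, A. Sidford. Generalized flow in nearly-linear time on moderately dense graphs. arXiv:2510.17740.

[14] H. Jin, Y. Peng, L. Zhang, Z. Zhang. Federated control in Markov decision processes. arXiv:2405.04026.

[15] Y. Jin, I. Karmarkar, A. Sidford, J. Wang. Truncated variance reduced value iteration. arXiv:2405.12952.

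[16] A. Karczmarz. Improved strongly polynomial algorithms for deterministic MDPs, 2VPI feasibility, and discounted all-pairs shortest paths. arXiv:2110.15070.

[17] J. Li. Deterministic padded decompositions and negative-weight shortest paths. Preprint, 2025.

[18] O. Madani, M. Thorup, U. Zwick. Discounted deterministic Markov decision processes and discounted all-pairs shortest paths. ACM Trans. Algorithms, 2010.

[19] G. Cormode, S. Muthukrishnan. What's hot and what's not: tracking most frequent items dynamically. PODS, 2003.

[20] A. Ng, D. Harada, S. Russell. Policy invariance under reward transformations. ICML, 1999.

[21] D. Tiapkin, N. Morozov, A. Naumov, D. Vetrov. Generative flow networks as entropy-regularized RL. AISTATS, 2024.

[22] E. Todorov. Linearly-solvable Markov decision problems. NeurIPS, 2006.

[23] E. Todorov. Efficient computation of optimal actions. PNAS, 2009.

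[24] B. Ziebart, A. Maas, J. A. Bagnell, A. Dey. Maximum entropy inverse reinforcement learning. AAAI, 2008.

## A Convergence of EmuPlan

**Lemma A.1.** *For all $t\ge0$, we have $P^te^{-\gamma^tV}\le e^{-V}$.*

*Proof.* The fixed-point equation reads $Pe^{-\gamma V}=e^{-V}$. Since $P$ is substochastic, Jensen's inequality gives $Pe^{-\beta\gamma V}\le(Pe^{-\gamma V})^\beta=e^{-\beta V}$ for $\beta\in(0,1]$. Take $\beta=\gamma^{t-1}$ and use induction on $t$. ∎

*Proof of Lemma 5.1.* We have $w=(1-\gamma)\sum_{s\ge1}\gamma^{s-1}P^s\mathbf 1\in[0,1]$ and $w=P(\gamma w+1-\gamma)$. Let $z=(1+w)/2$. By concavity,
$$Pz^\gamma\le P(\gamma z+1-\gamma)=\tfrac12P\mathbf 1+\tfrac12w\le z.$$
Hence $x=-\log z$ satisfies $x\le\mathcal T_P(x)$. Also, $x\ge(1-w)/2\ge0$.

It remains to consider a state with $V(u)\ge3B/4$. Let $t$ be the least integer with $\gamma^t\le1/2$. Lemma A.1 gives $P^s\mathbf 1(u)\le P^t\mathbf 1(u)\le e^{-B/4}$ for all $s\ge t$. Therefore
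$$x(u)\ge\tfrac12\gamma^{t-1}\big(1-e^{-B/4}\big)\ge\frac B{4B+16},$$
where we used $1-e^{-a}\ge a/(1+a)$. ∎

*Proof of Lemma 5.2.* The layered chain started at $(u,0)$ visits $(v,k)$ with probability $R^k(u,v)$. So the hitting distance between these states is $r(u,v):=-\log R^k(u,v)\ge0$. Write $\Gamma=1-g/B$.

**The potential dominates the gap.** We have $R^k=\mathbb E[P^N]$, where $N=N_1+\dots+N_k$ and the $N_i$ are independent with $\Pr[N_i\ge t]=(1-\rho)^t$.

With probability at least $(1-\rho)^{1/\rho+1}\ge1/8$, we have $N_1\ge1/\rho$. On this event $\gamma^{N_1}\le e^{-1/B}\le1-\frac1{2B}$. Thus, for $s\in[0,B]$,
$$\mathbb E\,e^{\gamma^{N_1}s}\le e^s\Big(1-\tfrac18\big(1-e^{-s/(2B)}\big)\Big)\le e^{(1-\frac1{32B})s}.$$
Apply this bound to each $N_i$ in turn. Since $(1-\frac1{32B})^k\le1-\frac k{64B}=\Gamma$, we get $\mathbb E\,e^{\gamma^Ns}\le e^{\Gamma s}$.

Lemma A.1 gives $P^t(u,v)\le e^{-V(u)+\gamma^tV(v)}$. Averaging over $t=N$ yields
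$$V(u)\le r(u,v)+\Gamma V(v).\tag{5}$$
On the vertices $a$ of the emulator, define
$$Y(a)=\min\Big\{B,\ \min_v\big[\hat d(a,(v,k))+1+\Gamma V(v)\big]\Big\}.$$
By (5) and $\hat d\ge d$, we have $Y(u,0)\ge V(u)$. The feasibility constraints on unmarked edges follow from the triangle inequality. On marked edges, $Y(v,k)\le1+\Gamma V(v)\le1+\Gamma Y(v,0)$. So $Y$ is feasible, and
$$V\le y\le B.\tag{6}$$

**Bounding $x_j-x_0$.** Sum (3) along a shortest emulator path from $(u,0)$ to $(v,k)$ and the marked edge that follows it. This gives
$$y(u)-y(v)\le L\big(r(u,v)+1\big)-\tfrac g8\mathbb 1\{y(v)\ge B/4\}.$$
If $y(u)\ge B/2$ and $y(v)<B/4$, then $y(u)-y(v)\ge g/8$, so $y(u)-y(v)\le2(y(u)-y(v))-g/8$. In every case, therefore,
$$y(u)-y(v)\le2L\big(r(u,v)+1\big)-\tfrac g8\mathbb 1\{y(u)\ge B/2\}.$$
Let $z_j=e^{-x_j}$. Since $g/(16L)=2\Lambda$, the last inequality says that
$$R^k(u,v)z_0(v)\le z_0(u)\exp\big(1-2\Lambda\mathbb 1\{y(u)\ge B/2\}\big).$$
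Sum over $v$ and use $1+\log n\le\Lambda$ to obtain
$$x_k-x_0\ge-\Lambda\ \text{ everywhere},\qquad x_k-x_0\ge\Lambda\ \text{ on }\{y\ge B/2\}.\tag{7}$$
Since $R\ge\rho I$, we have $\rho^jz_0\le z_j\le\rho^{j-k}z_k$. Moreover $\rho\ge1-\gamma\ge e^{-\Lambda}$, because $B\ge2\Lambda$. With (7), this proves $\|x_j-x_0\|_\infty\le J$. Hence $\|\bar x-x_0\|_\infty\le J$ as well.

**The step is a subsolution.** Define $\mathcal K(f)=-\log(Pe^{-f})-f$. Each coordinate of $\mathcal K$ is concave in $f$ and is unchanged when a constant is added to $f$. The AM–GM inequality gives
$$z_j=\rho z_{j-1}+(1-\rho)Pz_j\ge z_{j-1}^{\rho}(Pz_j)^{1-\rho}.$$
Equivalently, $(1-\rho)\mathcal K(x_j)\ge\rho(x_j-x_{j-1})$. Averaging over $j$ and using concavity and (7), we get
$$\mathcal K(\bar x)\ge\frac{\rho\,(x_k-x_0)}{(1-\rho)k}\ge\frac{\rho\Lambda}k=\frac{(1-\gamma)B}{2k}\qquad\text{on }\{y\ge B/2\}.\tag{8}$$
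Let $x'$ be the expression inside the parentheses in (4). Then
$$\frac{y-B}{2L}+\frac B{2k}-2J\le x'\le\frac{y-B}{2L}+\frac B{2k}.\tag{9}$$
In particular $0\le x\le B/(2k)$, which implies $\gamma x\ge x'-(1-\gamma)B/(2k)$.

If $x(u)=0$, then $\mathcal T_P(x)(u)\ge\mathcal T_P(0)(u)\ge0$. If $x(u)>0$, then (9) forces $y(u)>(1-L/k)B\ge B/2$, and (8) gives
$$\mathcal T_P(x)(u)\ge x'(u)+\mathcal K(\bar x)(u)-\frac{(1-\gamma)B}{2k}\ge x(u).$$

**Progress.** By (6) and (9),
$$V-x\le V-\frac{V-B}{2L}-\frac B{2k}+2J\le B-\frac B{2k}+2J\le\Big(1-\frac1{4k}\Big)B.$$
The last step uses $B\ge8kJ$. ∎

## B Construction of Emulators

### B.1 Region trees

We access a distance family through *ball queries*. A query on $A$ specifies an orientation $d'$, which is either $d_A$ or its transpose, and centers $s\in A$ with radii $r_s$. Let $f(u)=\min_s[d'(u,s)-r_s]$. The answer may be any set that contains $\{f\le0\}$ and is contained in $\{f\le\Delta\}$.

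The next proof adapts ideas developed for graph distances. The light and heavy vertices and the random radii are from [4], the binary search is from [3], and overlapping splits are from [12, 17].

**Lemma B.1** (Construction of region trees). *Let $\lambda\ge\log(10M)$ be sufficiently large, let $\Delta>0$, and let $D=121\lambda^2\Delta$. With probability $1-e^{-\lambda}$, one can build a $(\Delta,D)$-region tree of depth at most $20\lambda$, with $O(M\lambda)$ nodes and total volume $O(M\lambda)$. At each node $A$, the construction uses $O(\lambda^2)$ ball queries with radii at most $D$, and $\mathrm{vol}(A)\,\mathrm{poly}(\lambda)$ further time.*

*Proof.* **Splits from queries.** Query a set of centers twice, first with radii $r_s$ and then with radii $r_s+2\Delta$. Call the answers $S^-$ and $S^+$. Then
$$S^-\subseteq S^+\qquad\text{and}\qquad S^+\setminus S^-\subseteq\{0<f\le3\Delta\}.$$
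For $u\notin S^+$ and $v\in S^-$, we have $d'(u,v)\ge f(u)-f(v)>\Delta$. So $(S^+,A\setminus S^-)$ is a $\Delta$-split when $d'=d_A$, and $(A\setminus S^-,S^+)$ is one in the other orientation. Intersecting a split with $A'\subseteq A$ gives a split of $A'$, because $d_{A'}\ge d_A$.

**One trial.** Let $A$ be nonempty, $\nu=\mathrm{vol}(A)$, $\mu=60\lambda\Delta$ and $\bar r=\lambda\mu$. The exponential variables below are independent with mean $\mu$. The trial is abandoned if one of them exceeds $\bar r$, which has probability at most $Me^{-\lambda}\le0.1$.

Sample $O(\lambda)$ vertices of $A$ in proportion to volume, and query the balls of radius $\bar r$ around each in both orientations. Call $s$ *heavy* for $d'$ if it lies in at least half of the answers for the opposite orientation. Otherwise call it *light*. By Hoeffding's inequality, with probability at least $0.9$, the following hold for all $s$ and both orientations:

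- If $s$ is light, then $\mathrm{vol}\{u:d'(u,s)\le\bar r\}\le0.6\nu$.
- If $s$ is heavy, then $\mathrm{vol}\{u:d'(u,s)\le\bar r+\Delta\}\ge0.4\nu$.

*Case 1: some $s$ is heavy in both orientations.* Use the single center $s$ with radius $\bar r+\Delta+r$, where $r$ is exponential. Split $A$ in the first orientation. Then split its child $S^+$ by intersecting it with the split for the second orientation.

The intersection of the two sets $S^+$ becomes a leaf with center $s$, since its radius is at most $2\bar r+4\Delta\le D$. The other two pieces have volume at most $0.6\nu$ each. A given vertex lies in each overlap with probability at most $3\Delta/\mu=1/(20\lambda)$. By Markov's inequality, the three pieces have total volume at most $(1+1/\lambda)\nu$ with probability at least $0.9$.

*Case 2: otherwise.* For some orientation, the light vertices $s_1,\dots,s_p$ have volume at least $\nu/2$. Give them exponential radii $r_1,\dots,r_p$. Let $f_i$ and $S_i^\pm$ refer to the first $i$ centers, with $S_0^-=\emptyset$. Since $\mathrm{vol}(S_p^-)\ge\nu/2$, binary search finds an $i$ with
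$$\mathrm{vol}(S_{i-1}^-)<0.1\nu\le\mathrm{vol}(S_i^-).$$
We split $A$ using $S_i^-$ and $S_i^+$.

Call $u$ *bad* if $0<f_j(u)\le3\Delta$ for some $j$. Consider the first $j$ with $r_j\ge d'(u,s_j)-3\Delta$. The vertex $u$ is bad only if this $j$ exists and $r_j<d'(u,s_j)$. By memorylessness, this has probability at most $3\Delta/\mu$. Hence the bad vertices have volume at most $\nu/\lambda$ with probability at least $0.9$.

The overlap of the split contains only bad vertices. A vertex of $S_i^+$ that is not bad has $f_i\le0$, so it lies in $S_{i-1}^-$ or within distance $\bar r$ of $s_i$. Therefore $\mathrm{vol}(S_i^+)\le(0.1+0.6+1/\lambda)\nu\le0.9\nu$. Also, $\mathrm{vol}(A\setminus S_i^-)\le0.9\nu$.

**Recursion.** Accept a trial if its pieces have total volume at most $(1+1/\lambda)\nu$ and each piece other than the leaf has volume at most $0.9\nu$. A trial is accepted with probability at least $0.7$. So one of $O(\lambda)$ trials is accepted, except with probability $e^{-3\lambda}$.

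We recurse on the pieces other than the leaf, and empty pieces become leaves. There are at most $10\lambda$ generations. Each adds at most two levels and has volume $O((1+1/\lambda)^{10\lambda}M)=O(M)$. A union bound over the nodes completes the proof. ∎

### B.2 Proof of Theorem 5.1

Set $\Delta=5\lambda$ and $N=|\mathcal X|$. For $A\subseteq\mathcal X$, let $G_A=(I-Q_{AA})^{-1}$. Then
$$G_A(u,v)=e^{-d_A(u,v)}G_A(v,v)\qquad\text{and}\qquad1\le G_A(v,v)\le T.$$
We run Fact 2.1 with failure probability $e^{-3\lambda}$ in each call. There are $M\,\mathrm{poly}(\lambda)$ calls, so all succeed except with probability $e^{-\lambda}$.

**Building the tree.** For a ball query, let $z(u)=\sum_sG_A(u,s)e^{r_s}$, with $G_A$ transposed for the other orientation. Then $e^{-f}\le z\le NTe^{-f}$. Compute $z$ to error $1/4$ and return the vertices whose estimate is at least $3/4$. This answer is valid because $\log(2NT)\le\Delta$, and it takes time $\mathrm{vol}(A)\,\mathrm{poly}(\lambda)$.

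Lemma B.1 now gives a region tree with $D=605\lambda^3$. We fix this tree for the rest of the proof.

**Sampling exits.** Let $A$ have children $(A_1,A_2)$. For $x\in A_1$ and $y\in A\setminus A_1$, let $F(x,y)$ be the probability that the walk from $x$ first leaves $A_1$ at $y$. Then $F=G_{A_1}Q_{A_1,A\setminus A_1}$, so multiplying a vector by $F$ costs one linear solve. We sample from all rows of $F$ at once, using precision sampling [2] and bit tests [19].

Label the states by distinct strings of $2\lambda$ bits. In one *draw*, let $\omega_y=\min\{1/U_y,e^{6\lambda}\}$, where the $U_y$ are independent and uniform on $[0,1]$. Note that $\mathbb E\,\omega_y\le7\lambda$. For every bit position $i$ and every $a\in\{0,1\}$, estimate
$$\Sigma_{i,a}(x)=\sum_{y:\,y_i=a}F(x,y)\omega_y$$
to error 1. The draw outputs the string $y$ for $x$ if, for every $i$, the estimate of $\Sigma_{i,y_i}(x)$ is at least $29\lambda^2$ and the estimate of $\Sigma_{i,1-y_i}(x)$ is at most $14\lambda+1$. At most one string qualifies.

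If $y$ is output, its term in these sums is at least
$$\Sigma_{1,y_1}(x)-\sum_i\Sigma_{i,1-y_i}(x)\ge29\lambda^2-1-2\lambda(14\lambda+2)\ge1.$$
So $y$ is a state with $F(x,y)\ge e^{-6\lambda}$, and hence $d(x,y)\le6\lambda$.

Say that $y$ is *forced* for $x$ if $F(x,y)\omega_y\ge30\lambda^2$ and $\sum_{y'\ne y}F(x,y')\omega_{y'}\le14\lambda$. This event depends only on $\omega$, and a forced state is always output. Let $F'$ be $F$ with its entries below $e^{-\Delta}$ set to zero. By independence and Markov's inequality, $y$ is forced with probability at least $F'(x,y)/(60\lambda^2)$. These events are disjoint for different $y$.

A *batch* consists of $60\lambda^3$ independent draws at every internal node. Let $\mathcal N_A(x)$ be the set of states forced for $x$ at node $A$ in one batch. Put $\kappa=1/(80\lambda)$. For every fixed set $S$, concavity gives
$$\Pr[\mathcal N_A(x)\cap S\ne\emptyset]\ge1-e^{-\lambda F'(x,S)}\ge(1-\kappa)F'(x,S).\tag{10}$$

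**The emulator.** We run $\Theta(\lambda^2)$ independent batches and include three kinds of edges:

- an edge $(x,y)$ of length $1+\lfloor-\log Q(x,y)\rfloor$ whenever $Q(x,y)>0$;
- edges of length $D$ in both directions between each vertex of a leaf and its center;
- an edge $(x,y)$ of length $6\lambda$ whenever some draw outputs $y$ for $x$.

The size and the time are $M\,\mathrm{poly}(\lambda)$. Every edge is at least as long as the hitting distance between its ends. The triangle inequality then gives $\hat d\ge d$.

**Reaching likely sets.** Let $L_0=120\lambda^2+2D$. We claim that, for a fixed state $u$ and a fixed set $Z$,
$$\Pr\nolimits_u[\text{visit }Z]\ge\tfrac14\quad\Longrightarrow\quad\Pr\big[\hat d(u,Z)>L_0\big]\le e^{-3\lambda}.\tag{11}$$
Fix one batch, and define sets $\mathcal W_A$ from the leaves upward. At a leaf, let $\mathcal W_A=A$ if $A$ meets $Z$, and let $\mathcal W_A=\emptyset$ otherwise. At an internal node, let
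$$\mathcal W_A=\mathcal W_{A_1}\cup\mathcal W_{A_2}\cup\{x\in A_1:\mathcal N_A(x)\cap\mathcal W_{A_2}\ne\emptyset\}.$$
A vertex in the set of the root reaches $Z$ through at most $20\lambda$ sampled edges and two leaf edges. Its distance to $Z$ is therefore at most $L_0$.

Let $q_A(x)$ be the probability that the walk from $x$ visits $Z$ before leaving $A$. Let $t_A$ be the number of internal nodes in the subtree of $A$. Put $\eta=2Ne^{-\Delta}$ and $a_j=\kappa(1-\kappa)^{2j}$. We show by induction that, if $A$ has height at most $j$, then
$$\Pr[x\in\mathcal W_A]\ge a_j\big(q_A(x)-\eta t_A\big)_+\qquad\text{for all }x\in A.\tag{12}$$
This is immediate at a leaf.

At an internal node, the walk from $y\in A\setminus A_1$ visits $A\setminus A_2$ before leaving $A$ with probability at most $Ne^{-\Delta}$. Hence $q_A(y)\le q_{A_2}(y)+\eta/2$. This proves (12) on $A\setminus A_1$.

For $x\in A_1$, the Markov property at the exit from $A_1$ gives
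$$q_A(x)\le q_{A_1}(x)+\sum_yF(x,y)q_A(y)\le q_{A_1}(x)+\sum_yF'(x,y)q_{A_2}(y)+\eta.\tag{13}$$
The sets $\mathcal W_{A_1}$, $\mathcal W_{A_2}$ and $\mathcal N_A(x)$ depend on draws at different nodes, so they are independent. By the induction hypothesis and (10), the events $\{x\in\mathcal W_{A_1}\}$ and $\{\mathcal N_A(x)\cap\mathcal W_{A_2}\ne\emptyset\}$ have probabilities at least
$$p_1=a_{j-1}\big(q_{A_1}(x)-\eta t_{A_1}\big)_+,\qquad p_2=(1-\kappa)a_{j-1}\Big(\sum_yF'(x,y)q_{A_2}(y)-\eta t_{A_2}\Big)_+,$$
respectively. Since $p_1\le\kappa$, their union has probability at least $p_1+(1-\kappa)p_2$. Together with (13) and $t_A=t_{A_1}+t_{A_2}+1$, this proves (12).

At the root, $\eta t_{\mathcal X}\le1/8$ and $a_{20\lambda}\ge\kappa/2$. So each batch succeeds with probability at least $\kappa/16$, and $\Theta(\lambda^2)$ batches give (11).

**Reaching unlikely states.** Fix $v$ and let $h=e^{-d(\cdot,v)}$. For a state $u$ with $h(u)>0$, define
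$$H=\{y:h(y)\ge2h(u)\},\qquad Z_{u,v}=\{v\}\cup\Big\{x:Q(x,y)h(y)\ge\frac{h(u)}{2NT}\text{ for some }y\in H\Big\}.$$
Start the walk $(X_t)$ at $u$, and let $\sigma$ be its first time in $Z_{u,v}\cup H$. Since $v\in Z_{u,v}$, the strong Markov property gives $h(u)=\mathbb E[h(X_\sigma);\sigma<\infty]$.

Because $u\notin H$, the outcomes with $X_\sigma\in H$ contribute at most
$$\mathbb E\sum_{t<\sigma}\sum_{y\in H}Q(X_t,y)h(y)\le T\cdot N\cdot\frac{h(u)}{2NT}=\frac{h(u)}2.$$
The other outcomes contribute at most $2h(u)\Pr_u[\text{visit }Z_{u,v}]$. Hence $\Pr_u[\text{visit }Z_{u,v}]\ge1/4$.

The sets $Z_{u,v}$ do not depend on the draws. By (11) and a union bound, $\hat d(u,Z_{u,v})\le L_0$ for all such pairs, except with probability $e^{-\lambda}$. On this event, either $\hat d(u,v)\le L_0$, or one further original edge leads to a state $y\in H$. That state satisfies
$$d(y,v)\le d(u,v)-\log2,\qquad\hat d(u,y)\le L_0+1+\lambda+d(u,v)-d(y,v).$$
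We repeat the argument from $y$. The second alternative occurs at most $d(u,v)/\log2$ times, and the differences of $d$ telescope. Therefore $\hat d(u,v)+1\le O(\lambda^3)(d(u,v)+1)$. ∎

## C Construction of Discounted Potentials

We repeatedly solve a local problem in each region while the values outside it are held fixed. This technique is used for partitions in [8] and for overlapping regions in [14]. Here the regions are small enough that, inside each, discounting can be replaced by a constant subsidy on marked edges.

*Proof of Lemma 5.3.* Put $b=B/32$ and $\beta=g/32$. The zero function is feasible, and a supremum of feasible functions is feasible. So there is a greatest feasible function $Y^\star$. Call an edge *tight* if its constraint holds with equality for $Y^\star$. Every vertex with $Y^\star(u)<B$ has a tight outgoing edge, since otherwise $Y^\star(u)$ could be raised.

**Regions.** Apply Lemma B.1 to the shortest-path distances with $\Delta=b/(242\lambda^2)$, answering ball queries by Dijkstra's algorithm. Every edge satisfies $Y^\star(u)\le\ell_e+Y^\star(v)$. Hence $Y^\star$ varies by at most $2D=b$ on each leaf.

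Consider a walk of length at most $\Delta$ inside an internal node $A$. From its first vertex outside $A_1$ onward, it stays in $A_2$. By induction, the vertex sequence of any walk of length at most $\Delta$ divides into consecutive *blocks* that lie in distinct leaves, in left-to-right order.

**Sweeps.** Start with $U\equiv B$. A sweep visits the leaves from right to left and performs two updates at each leaf $A$.

1. For every edge $e=(u,v)$ with $u\in A$, set $U(u)\leftarrow\min\{U(u),\ell_e+\Gamma_eU(v)\}$.
2. For $j=1,\dots,33$, give the edges inside $A$ the integer weights $w_e^j=\ell_e-j\beta\,\mathbb 1\{e\text{ is marked}\}$. Use Fact 2.2 to compute $U^j(u)=\min_{v\in A}[\mathrm{dist}_{w^j}(u,v)+U(v)]$, with $U^j\equiv-\infty$ if there is a negative cycle. Then set, on $A$,
$$U\leftarrow\min\Big\{U,\ \min_j\max\{U^j,(j+1)b\}\Big\}.$$

Both updates preserve $U\ge Y^\star$. This is clear for the first. For the second, suppose that $jb\le\min_AY^\star$. Then $Y^\star(u)\le w_e^j+Y^\star(v)$ inside $A$, so there is no negative cycle and $U^j\ge Y^\star$. If instead $jb>\min_AY^\star$, then $(j+1)b\ge Y^\star$ on $A$.

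**Bounding $U-Y^\star$.** From any vertex $u_0$, follow tight edges. Stop on reaching a vertex with $Y^\star=B$ or after crossing $\lceil B/\beta\rceil$ marked edges. Summing the tight constraints shows that every prefix of this walk has length at most $B+g\lceil B/\beta\rceil\le34B$. Lengths are at least 1, so the walk is finite. Denote it by $u_0,\dots,u_p$.

Let $n_i$ be the number of marked edges after position $i$, and put
$$\theta_i=\max\{4b,\ B-Y^\star(u_p)-\beta n_i\}.$$
Under either stopping rule, $\theta_0=4b$. Call position $i$ *settled* if $U(u_i)\le Y^\star(u_i)+\theta_i$. Position $p$ is settled at the start, and settled positions remain settled because $U$ only decreases.

If position $i+1$ is settled, the first update at a leaf containing $u_i$ settles position $i$. This is immediate for an unmarked edge. For a marked edge, it follows from $(1-g/B)\theta_{i+1}\le\theta_{i+1}-4\beta\le\theta_i$.

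Now suppose that positions $i,\dots,i'$ lie in a leaf $A$ and that $i'$ is settled. Let $j$ be the least integer with $(j-1)b\ge\max_AY^\star$. Then $1\le j\le33$ and $(j+1)b\le Y^\star(u_i)+4b$. Each tight edge $e=(u,v)$ inside $A$ satisfies
$$w_e^j\le Y^\star(u)-Y^\star(v)-\beta\,\mathbb 1\{e\text{ is marked}\}.$$
Hence $U^j(u_i)-Y^\star(u_i)\le\theta_{i'}-\beta(n_i-n_{i'})\le\theta_i$. So the second update settles position $i$.

Cut the vertex sequence greedily into at most $34B/\Delta+1$ segments, each of length at most $\Delta$. A sweep meets the blocks of a segment in reverse order, so it settles the last segment that is not yet settled. After $O(\lambda^2)$ sweeps, therefore,
$$Y^\star\le U\le\min\{B,\ Y^\star+B/8\}.$$

**The potential.** Let $w_e=\ell_e-g/8$ for marked edges $e=(u,v)$ with $U(v)\ge B/4$, and let $w_e=\ell_e$ for all other edges. In the first case $Y^\star(v)\ge B/8$. So $Y^\star(u)\le w_e+Y^\star(v)$ on every edge, and there is no negative cycle.

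Compute $y(u)=\min_v[\mathrm{dist}_w(u,v)+U(v)]$. Then $Y^\star\le y\le U\le B$ and $y(u)\le w_e+y(v)$. Since $y(v)\ge B/4$ implies $U(v)\ge B/4$, inequality (3) holds. The leaves have total volume $O(M\lambda)$, so the total time is $M\,\mathrm{poly}(\lambda)$. ∎

## D Time Complexity of EmuPlan

*Proof of Theorem 5.2.* **Correctness.** We maintain the invariant that $\phi$ is a subsolution for the current costs and that its gap is at most $B$.

In the first stage, the costs lie in $[-1,1]$. The initial $\phi$ is then a subsolution, and its gap is at most $(2+\log m)/(1-\gamma)\le B$.

In each round, Lemmas 5.1 and 5.2 show that $x$ is an $\alpha$-improvement. Let $a=2\xi/(1-\gamma)$. Then
$$\mathcal T_P(\tilde x-a)\ge\mathcal T_P(x)-\xi-\gamma a\ge\tilde x-2\xi-\gamma a=\tilde x-a.$$
So the new $\phi$ is a subsolution. Its gap is at most $(1-\alpha)B+3\xi/(1-\gamma)\le(1-\alpha/2)B$.

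Between stages the costs double. Let $\mathcal T'$ be the new operator. For at most $m$ positive numbers $a_e$, we have $(\sum a_e)^2/m\le\sum a_e^2\le(\sum a_e)^2$. Therefore
$$2\mathcal T(f)\le\mathcal T'(2f)\le2\mathcal T(f)+\log m.$$
It follows that $2\phi$ is a subsolution for $\mathcal T'$. By (1), its gap is at most $2\varepsilon+\log m/(1-\gamma)\le\Lambda/(1-\gamma)$. This proves the invariant, and hence $V^\star-\varepsilon\le\phi\le V^\star$ at the end.

Let $\pi(e|u)\propto e^{-c_e-\gamma\phi(v)}$ for $e=(u,v)$. The evaluation operator of $\pi$ maps $\phi$ to $\mathcal T(\phi)\le V^\star\le\phi+\varepsilon$. Thus $V^\pi\le V^\star+\varepsilon/(1-\gamma)$. Running EmuPlan with accuracy $(1-\gamma)\varepsilon$ gives the stated policy.

**Time.** There are $O(\Lambda)$ stages, each with $O(\Lambda/\alpha)$ rounds. A short step needs one call to Fact 2.1, since $(1+w)/2\ge1/2$.

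In a long step, the layered chain has volume $O(mk)$ and lifetime at most $k/(1-\gamma)+1$. For large $c_0$, Theorem 5.1 applies with $\lambda=\Lambda$ and gives distortion $O(\Lambda^3)\le L$. The invariant gives $\|\phi\|_\infty\le e^{O(\Lambda)}$, so all edge lengths are at most $e^{O(\Lambda)}$. Hence Lemma 5.3 also applies with $\lambda=\Lambda$.

It remains to compute the vectors $x_j$. Let
$$W(u,v)=(1-\rho)P(u,v)e^{x_0(u)-x_0(v)},\qquad\zeta_j=e^{x_0-x_j}.$$
The matrix $W$ is similar to $(1-\rho)P$, so its spectral radius is below 1. We have $\zeta_0=\mathbf 1$ and $\zeta_j=\rho(I-W)^{-1}\zeta_{j-1}$.

By Lemma 5.2, $e^{-J}\le\zeta_j\le e^J$. In particular $\|\rho(I-W)^{-1}\|_\infty=\|\zeta_1\|_\infty\le e^J$, so Fact 2.1 applies with $K=e^{J+\Lambda}$. Perform the $k$ solves with accuracy $\xi'=\xi e^{-3kJ}$. The error in each $\zeta_j$ is then at most $k\xi'(2e^J)^k\le\xi e^{-J}/2$. This determines every $x_j$, and hence $x$, to within $\xi$.

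Each round takes time $m\,\mathrm{poly}(\Lambda)$ and, with fresh randomness, fails with probability $O(e^{-\Lambda})$. We abort any round that exceeds its time bound. The total failure probability is at most $\mathrm{poly}(\Lambda)e^{-\Lambda}\le\delta$. ∎

*Proof of Theorem 5.3.* In both parts, each nonzero entry $W(u,v)$ becomes an action of cost $-\log W(u,v)$.

**First exit.** Add a terminal state whose only action is a loop of cost zero. Whenever $b(u)>0$, add an action from $u$ to the terminal state with cost $-\log b(u)$. The terminal value is zero, and on the other states $\zeta=e^{-V^\star}$ solves $\zeta=W\zeta^\gamma+b$.

Let $G=(I-W)^{-1}$. Decomposing paths at their first visit to $v$ gives $G(u,v)z(v)\le G(v,v)z(u)$. Hence $Gz\le nKz$. Put $\theta=\varepsilon/(4nK)$ and $z^\pm=z\pm\theta Gz$. Then
$$|z^\pm-z|\le\varepsilon z/4,\qquad Wz^\pm+b=z^\pm\mp\theta z.$$
Since $e^{-nC}\le z\le Ke^C$, we have $|\log z^\pm|\le E:=nC+\log K+1$. Choose $1-\gamma=\theta/(4E)$. Then $|(z^\pm)^\gamma-z^\pm|\le\theta z^\pm/2\le\theta z$. Because $Wz\le z$, it follows that
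$$W(z^+)^\gamma+b\le z^+,\qquad W(z^-)^\gamma+b\ge z^-.$$
By (1), $z^-\le\zeta\le z^+$, so $\|V^\star+\log z\|_\infty\le\varepsilon/2$. Apply Theorem 5.2 with accuracy $\varepsilon/2$.

**Average cost.** Let $e^{-f}$ be a Perron vector of $W$, scaled so that some entry of $f$ is zero. On each edge, $W(u,v)e^{-f(v)}\le\varrho e^{-f(u)}$, and $\varrho\le ne^C$. Irreducibility then gives $\|f\|_\infty\le E:=n(2C+\log n)$.

Choose $1-\gamma=\varepsilon/(4E)$ and let $V_0=f-\log\varrho/(1-\gamma)$. We have $\|\mathcal T(V_0)-V_0\|_\infty\le(1-\gamma)E$, so (1) gives $\|V^\star-V_0\|_\infty\le E$. Therefore $\|(1-\gamma)V^\star+\log\varrho\|_\infty\le\varepsilon/2$.

Compute $\phi$ to accuracy $\varepsilon/4$ and put $z=e^{-\gamma\phi}$. Then $-\log(Wz/z)=\mathcal T(\phi)-\gamma\phi$. This vector is within $\varepsilon/2$ of $(1-\gamma)V^\star$, and hence within $\varepsilon$ of $-\log\varrho$. ∎
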